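# On the Random Subset Sum Problem with Arbitrary Target Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Subset Sum Problem asks how many random vectors are needed before the sum of some subset of them falls close to a given point. Here the target is an arbitrary Borel set $A\subseteq\mathbb R^d$. We consider $n$ i.i.d. vectors whose coordinates are independent and are uniform on an interval, normal, or drawn from a fixed finitely supported law. Let $p$ be the probability that one fixed subset of size $k$ has its sum in $A$.

We prove that $p$ alone locates the threshold, whatever the dimension and the shape of $A$. If $k=o(n)$ and $\eta>0$ is fixed, then with high probability some subset of size $k$ has its sum in $A$ when $p\ge\binom nk^{-1+\eta}$, and none does when $p\le\binom nk^{-1-\eta}$. Moreover, if $p\ge e^{-ck}$, then $n\ge Ck$ samples succeed with probability at least $1-e^{-cn}$, where the constants depend on neither $d$ nor $A$. For Neural Net Evolution with such gene distributions, the number of genes needed to represent a solution to a task is therefore governed by the probability that a random network solves it, with no further dependence on the number of weights.

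## 1 Introduction

An instance of the *Random Subset Sum Problem (RSSP)* consists of i.i.d. random variables $X_1,\dots,X_n$, a target $z$ and a tolerance $\varepsilon$. The question is whether some $S\subseteq[n]$ satisfies
$$\Big|z-\sum_{i\in S}X_i\Big|\le\varepsilon .$$
The problem comes from the average-case analysis of partition and knapsack problems, and it has become a basic tool for the Strong Lottery Ticket Hypothesis [19]. Its central result is the following.

**Theorem 1** (Lueker [14]). *There is a constant $C$ such that, as $\varepsilon\to0$, the subset sums of $\lceil C\ln\frac1\varepsilon\rceil$ independent uniform samples from $[-1,1]$ come within $\varepsilon$ of every point of $[-1,1]$ with high probability.*

Becchetti et al. [3] extended this to normal vectors and targets in $[-1,1]^d$, using $O(d^3\log\frac1\varepsilon\log\frac d\varepsilon)$ samples. They applied it to Neural Net Evolution (NNE) [11], in which the weights of a network are a subset sum of random tensors and $d$ is the number of weights.

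In such applications a small cube stands in for the real target, which is the set of all networks that perform well. That set has no useful geometry, and its dimension is enormous. We therefore ask: **given an arbitrary set, how many samples are needed before it contains a subset sum?** We answer this for the following class of distributions.

**Definition 2.** Let $\alpha\in(0,\frac12]$. A random vector in $\mathbb R^d$ is *$\alpha$-decomposable* if it is distributed as a finite or almost surely convergent sum of independent random vectors, each of which either is Gaussian or takes finitely many values, all with probability at least $\alpha$.

The uniform distribution on $[-1,1]^d$ is $\frac12$-decomposable, because its binary digits are independent. So are normal vectors and vectors of random signs. Any vector with independent finitely supported coordinates is $\alpha$-decomposable, where $\alpha$ is the smallest atom of a single coordinate. The class is closed under affine maps.

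Say that the sample *$k$-hits* $A$ if $\sum_{i\in S}X_i\in A$ for some $S\subseteq[n]$ with $|S|=k$.

**Theorem 3** (Main Theorem). *For every $\alpha$ there is a constant $C=C(\alpha)$ with the following property. Let $d,k\in\mathbb N$, let $X_1,X_2,\dots$ be i.i.d. $\alpha$-decomposable vectors in $\mathbb R^d$, and let $A\subseteq\mathbb R^d$ be a Borel set with $p=\Pr[X_1+\dots+X_k\in A]>0$. Put*
$$\lambda=\max\Big\{2,\ \frac1k\ln\frac1p\Big\},\qquad R=\exp\big(\lambda+C\sqrt{\lambda\ln\lambda}\big).$$
*If $n\ge kR$, then $X_1,\dots,X_n$ $k$-hit $A$ with probability at least*
$$1-\exp\Big(-\frac{n}{R\,k^{1/5}}\Big)\ \ge\ 1-\exp(-k^{4/5}).$$

Conversely, hitting requires $n\ge k$, and its probability is at most $\binom nkp\le(en/k)^kp$. A success probability above $e^{-k}$ thus requires $n\ge ke^{\lambda-2}$. Theorem 3 matches this up to a constant factor when $\lambda$ is bounded, and up to a factor $e^{o(\lambda)}$ when $\lambda$ grows. In particular, on the exponential scale, the sums of sparse subsets reach every set as soon as the same number of independent points would.

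**Corollary 4** (Sharp threshold). *Fix $\alpha$ and $\eta\in(0,1)$. In the setting of Theorem 3, let $n\to\infty$ with $k=o(n)$, where $d$, $A$ and the $\alpha$-decomposable law may all vary with $n$. The probability of $k$-hitting $A$ tends to $1$ if $p\ge\binom nk^{-1+\eta}$, and to $0$ if $p\le\binom nk^{-1-\eta}$.*

For larger targets the failure probability is exponentially small, so exponentially many of them can be hit at once.

**Theorem 5.** *There are constants $c,C>0$, depending only on $\alpha$, such that in the setting of Theorem 3, if $p\ge e^{-ck}$ and $n\ge Ck$, then the sample $k$-hits $A$ with probability at least $1-e^{-cn}$.*

Taking small cubes as targets lowers the bound of [3] to $O(d\log\frac{2d}\varepsilon)$, for uniform as well as normal vectors (Corollary 13). All our results concern existence. They give no efficient way to find the subset.

**Organisation of the paper.** Section 2 reviews earlier work and Section 3 outlines the argument. Section 4 fixes notation and states the two inequalities behind the proofs, which follow in Section 5. Section 6 treats the NNE model and Section 7 examines the limits of the results. The appendices contain the remaining proofs and further consequences.

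## 2 Related work

A short proof of Theorem 1 appears in [7], and a version for subsets of prescribed size in [15]. In higher dimension, Dyer and Frieze [9], Borst et al. [4] and Becchetti et al. [3] use the second moment method. Da Cunha, d'Amore and Natale [8] adapt it to certain dependent coordinates, and conjecture an almost linear dependence on $d$. Borst, Dadush and Mikulincer [5] use Fourier analysis to obtain exponentially small failure probability once $n\ge\mathrm{poly}(d)$. They treat uniform integer entries and also log-concave vectors, a class which ours does not contain. Precise bounds for signed sums near the origin are given by Turner, Meka and Rigollet [20] and by Altschuler and Niles-Weed [2]. In all these works the target is a point, a ball or a box.

For Gaussian vectors there is another route to general targets. Their subset sums are non-negatively correlated, so Neeman's multidimensional form of Borell's noise stability theorem [16] compares any target with a half-space of the same measure. We know of no counterpart for uniform or discrete vectors, which are our main concern, and we do not use that theorem.

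Containing a suitable subset is a monotone property of the sample. The theorems of Frankston, Kahn, Narayanan and Park [10] and of Park and Pham [18] locate the threshold of a monotone property within a logarithmic factor of its expectation threshold. The latter is an optimum over all ways of covering the property, and can far exceed the point at which the expected number of solutions reaches one. Theorem 3 uses this plain first moment, and loses no logarithm when $\lambda$ is bounded.

Several ideas in the proof have precedents. Growing the set of reachable points step by step is the method of [14, 7]. The link between entropy contraction and hypercontractivity near $L^1$ goes back to Ahlswede and Gács [1], and entropy contraction for i.i.d. sums was studied by Kamath and Nair [12]. Lemma 9 follows the pattern of Ledoux's proof of Buser's inequality [13].

## 3 Overview of the analysis

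### 3.1 Insights on the difficulty of the problem

The second moment method already struggles with a half-line. For normal samples, $A=[k,\infty)$ and $k$ proportional to $n$, the second moment of the number of solutions exceeds the squared mean by an exponential factor. Fourier analysis needs information about $A$ that we do not have.

Lueker's method measures the reachable points inside a fixed region. As observed in [3], its direct extension guarantees only a growth per sample that is exponentially small in $d$.

There is also a real obstruction. For a general distribution, most of the probability of $A$ may come from subsets that contain one very rare vector, and then the first moment is misleading. A proof must exclude this for every set $A$ at once.

### 3.2 Our approach

We choose the $k$ summands from $k$ successive batches of samples, but postpone every choice until the end. When $s$ summands remain, let $A_s$ be the set of points that can be completed to a point of $A$ by one vector from each batch used so far. We measure $A_s$ by the probability that a sum of $s$ fresh vectors lies in it. This reference measure changes at every step.

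Write that probability as $e^{-as}$, and condition the $s$ fresh vectors on summing into $A_s$. Han's entropy inequalities say two things about the conditioned law. One summand, seen alone, carries at most $a$ units of information. The same summand, seen after all the others, carries at least $a$ units. For decomposable laws we strengthen both averages to bounds on exponential moments, uniformly in the dimension.

The first bound excludes the rare vectors. The second shows that a batch of slightly more than $e^a$ samples multiplies the probability by nearly $e^a$, taking $e^{-as}$ to nearly $e^{-a(s-1)}$. The rate $a$ therefore drifts very slowly. Only the last batches become expensive, and the total cost is within a constant factor of $k$ times the cost of the first batch. When $a$ is small, an isoperimetric estimate stops the drift altogether, which gives Theorem 5.

## 4 Preliminaries

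**Notation.** The vectors $X_1,X_2,\dots$ are i.i.d. and $\alpha$-decomposable. All sets are Borel, and all constants depend only on $\alpha$. We put $W_s=X_1+\dots+X_s$ and $\mu_s(B)=\Pr[W_s\in B]$, so that $\mu_0$ is the point mass at the origin.

For $u\in[0,1)$ and a bounded random variable $F\ge0$, let
$$N_u(F)=\|F\|_{1/(1-u)}$$
be its $L^{1/(1-u)}$ norm. This is non-decreasing in $u$, and it equals $p^{1-u}$ for the indicator of an event of probability $p$. If $u=\theta/(1+\theta)$, then $N_u=\|\cdot\|_{1+\theta}$.

A *batch* is a finite set $J$ of indices. For $B\subseteq\mathbb R^d$ we define
$$B\ominus J=\bigcup_{j\in J}(B-X_j).$$
Thus $y\in B\ominus J$ exactly when $y+X_j\in B$ for some $j\in J$.

Decomposability enters the proofs only through the next lemma, which is proved in Appendix B.

**Lemma 6.** *There is a constant $K\ge1$ such that the following holds. Let $s\ge1$, let $F=f(W_s)$ with $f\ge0$ bounded, let $\theta>0$, and put $u=\theta/(1+\theta)$. Then*
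$$N_u\big(\mathbb E[F\mid X_1]\big)\le N_v(F)\qquad\text{for }v=u\min\Big\{1,\frac{1+K\theta}{s}\Big\}.\tag{H1}$$
*If $\theta\le1/K$, then also*
$$N_u\big(\mathbb E[F\mid X_2,\dots,X_s]\big)\le N_v(F)\qquad\text{for }v=u\Big(1-\frac{1-K\theta}{s}\Big).\tag{H2}$$

We mostly apply it to indicators. Let $\mu_s(B)=p=e^{-as}>0$. Let $X\sim\mu_1$ and $Y\sim\mu_{s-1}$ be independent of each other and of the sample, and put
$$g(x)=\Pr[x+Y\in B],\qquad t(y)=\Pr[X+y\in B].$$
Write $\nu$ for the law of $(X,Y)$ conditioned on $X+Y\in B$. Its marginals have densities $g/p$ and $t/p$ with respect to $\mu_1$ and $\mu_{s-1}$.

**Corollary 7.** *With this notation,*
$$\mathbb E_\nu\big[(g(X)/p)^\theta\big]\le e^{\theta(1+K\theta)a}\qquad(\theta>0),\tag{1}$$
$$\mathbb E_\nu\big[t(Y)^\theta\big]\le e^{-\theta(1-K\theta)a}\qquad(0<\theta\le1/K).\tag{2}$$

*Proof.* Take $f=\mathbf 1_B$. By (H1), the left side of (1) is $\mathbb E[g^{1+\theta}]/p^{1+\theta}\le p^{-(1+\theta)v}$, and $(1+\theta)v\le\theta(1+K\theta)/s$. By (H2), the left side of (2) is $\mathbb E[t^{1+\theta}]/p\le p^{\theta-(1+\theta)v}=p^{\theta(1-K\theta)/s}$. ∎

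## 5 Proof of the main result

We begin with the effect of a single batch.

**Lemma 8.** *There is a constant $C_0$ such that the following holds. Let $s\ge1$, $\lambda\ge2$ and $\mu_s(B)\ge e^{-\lambda s}$. If $|J|\ge\exp(\lambda+C_0\sqrt{\lambda\ln\lambda})$, then with probability at least $\frac12$,*
$$\mu_{s-1}(B\ominus J)\ge e^{-1/10}\,\mu_s(B)^{1-1/s}.$$

*Proof.* We use the notation of Corollary 7. Thus $a\le\lambda$ and $\mu_s(B)^{1-1/s}=pe^a$. Set
$$\delta=\frac1{50},\quad\theta=\frac{\delta}{K\lambda},\quad\tau=\frac{\delta\theta}6,\quad b=2\sqrt{K\lambda\ln\tfrac1\tau},\quad M=\Big\lceil\frac{8e^\lambda}\tau\Big\rceil .$$

*Step 1: discarding the rare vectors.* Let $G=\{x:g(x)\le pe^{a+b}\}$. Markov's inequality and (1), used with exponent $\sigma=b/(2K\lambda)$, give
$$\nu(X\notin G)\le e^{K\sigma^2\lambda-\sigma b}=e^{-b^2/(4K\lambda)}=\tau .$$
Put $t_G(y)=\Pr[X\in G,\ X+y\in B]$. Since $\nu(X\notin G\mid Y)=1-t_G(Y)/t(Y)$, the event $E_1=\{t_G(Y)<t(Y)/2\}$ has $\nu(E_1)\le2\tau$.

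Take $M$ samples from the batch, labelled $X_1,\dots,X_M$, and let
$$Z=\mu_{s-1}\Big(\bigcup_{j\le M,\ X_j\in G}(B-X_j)\Big).$$
Then $Z\le\mu_{s-1}(B\ominus J)$.

*Step 2: the mean of $Z$.* A point $y$ belongs to this union with probability $1-(1-t_G(y))^M$. Hence
$$\mathbb E[Z]\ge p\,\mathbb E_\nu\Big[\frac{1-e^{-Mt_G(Y)}}{t(Y)}\Big].$$
Let $t_*=\tau e^{-a}$. The function $x\mapsto(1-e^{-Mx/2})/x$ is decreasing, and $e^{-Mt_*/2}\le e^{-4}\le\delta$. Therefore
$$\mathbb E[Z]\ge(1-\delta)\,p\,\mathbb E_\nu\Big[\mathbf 1_{E_1^c}\min\Big\{\frac1{t(Y)},\frac1{t_*}\Big\}\Big].\tag{3}$$

Let $E_2=\{t(Y)<t_*\}$. If $\nu(E_2\setminus E_1)\ge\tau$, the expectation on the right of (3) is at least $\tau/t_*=e^a$.

Otherwise $H=(E_1\cup E_2)^c$ has $\nu(H)\ge1-3\tau$, and that expectation is at least $\mathbb E_\nu[\mathbf 1_H/t]$. With $u=\theta/(1+\theta)$, Hölder's inequality gives
$$\nu(H)\le\mathbb E_\nu[\mathbf 1_H/t]^{\,u}\ \mathbb E_\nu[t^\theta]^{\,1-u}.$$
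Using (2), together with $(1-u)/u=1/\theta$ and $1/u\le2/\theta$, we obtain
$$\mathbb E_\nu[\mathbf 1_H/t]\ge(1-3\tau)^{2/\theta}e^{(1-K\theta)a}\ge(1-\delta)^2e^a .$$
In both cases,
$$\mathbb E[Z]\ge(1-\delta)^3pe^a.\tag{4}$$

*Step 3: the variance of $Z$.* Let $Z_j$ be defined like $Z$, with $X_j$ left out. Then $Z-Z_j$ is the measure of the points covered only by the $j$-th set of the union. By the definition of $G$ it is at most $pe^{a+b}$, and by disjointness $\sum_j(Z-Z_j)\le Z$. The Efron–Stein inequality and (4) give
$$\mathrm{Var}[Z]\le\sum_j\mathbb E[(Z-Z_j)^2]\le pe^{a+b}\,\mathbb E[Z]\le2e^b\,\mathbb E[Z]^2 .$$
By the Paley–Zygmund inequality, with probability at least $\delta^2e^{-b}/3$ we have
$$Z\ge(1-\delta)\mathbb E[Z]\ge(1-\delta)^4pe^a\ge e^{-1/10}pe^a .$$

*Step 4: repetition.* Among $\lceil3e^b/\delta^2\rceil$ disjoint groups of $M$ samples, at least one succeeds with probability at least $1-1/e$. Since $\ln\frac1\tau=O(\ln\lambda)$, these groups fit inside $J$ when $C_0$ is large enough. ∎

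Iterating the lemma proves the main theorem.

*Proof of Theorem 3.* Write $\psi(x)=x+C_0\sqrt{x\ln x}$. For $1\le s\le k$, put
$$\lambda_s=\lambda+\frac1{10}\sum_{j=s}^{k-1}\frac1j,\qquad m_s=\big\lceil e^{\psi(\lambda_s)}\big\rceil .$$
We construct sets $A_k=A,A_{k-1},\dots,A_0$ with $\mu_s(A_s)\ge e^{-\lambda_ss}$ for every $s\ge1$. This holds for $s=k$.

Given $A_s$, read consecutive batches $J$ of $m_s$ unused samples until one satisfies
$$\mu_{s-1}(A_s\ominus J)\ge e^{-1/10}e^{-\lambda_s(s-1)},$$
and set $A_{s-1}=A_s\ominus J$. By Lemma 8, each batch succeeds with conditional probability at least $\frac12$ given the past.

For $s\ge2$ the right side equals $e^{-\lambda_{s-1}(s-1)}$, as required. For $s=1$ it is positive, so $0\in A_0$. Unwinding the definition of $\ominus$, we find one vector in each of the $k$ successful batches such that their sum lies in $A$. It remains to bound the total number $T$ of samples read.

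The derivative of $\psi$ is bounded on $[2,\infty)$ and tends to $1$. Hence $\psi(\lambda+x)\le\psi(\lambda)+2x+C_1$ for all $\lambda\ge2$ and $x\ge0$. Since $\lambda_s-\lambda\le\frac1{10}(1+\ln\frac ks)$, there is a constant $C_2$ such that $Q=C_2e^{\psi(\lambda)}$ satisfies
$$m_s\le Q\,(k/s)^{1/5},\qquad\sum_{s=1}^km_s\le\tfrac54Qk .$$

Let $\Gamma_s$ be the number of batches read at stage $s$, so that $T=\sum_sm_s\Gamma_s$. Given the past, $\Gamma_s$ is dominated by a geometric variable of mean $2$. Its conditional moment generating function at $x\in[0,\frac14]$ is therefore at most $e^x/(2-e^x)\le e^{3x}$. Take $y=1/(4Qk^{1/5})$, so that $ym_s\le\frac14$ for all $s$. If $n\ge8Qk$, then
$$\Pr[T>n]\le\exp\Big(-yn+3y\sum_sm_s\Big)\le e^{-yn/2}=\exp\Big(-\frac n{8Qk^{1/5}}\Big).$$
Choosing $C$ so that $R\ge8Q$ for all $\lambda\ge2$ completes the proof. ∎

*Proof of Corollary 4.* If $p\le\binom nk^{-1-\eta}$, the union bound gives probability at most $\binom nk^{-\eta}\to0$. If $p\ge\binom nk^{-1+\eta}$, then eventually $\lambda\le(1-\eta)\ln(en/k)$, and so $R\le(n/k)^{1-\eta/2}$ for large $n$. Theorem 3 bounds the failure probability by $\exp(-(n/k)^{\eta/2}k^{4/5})\to0$. ∎

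For Theorem 5 we must avoid the loss $e^{-1/10}$ in Lemma 8. In the notation of Corollary 7, a batch of two samples satisfies
$$\mathbb E[\mu_{s-1}(B\ominus J)]=\mathbb E[2t(Y)-t(Y)^2]=p+V,\qquad\text{where }V=\mathbb E[t(Y)(1-t(Y))].\tag{5}$$
The next lemma shows that, for small $a$, the relative gain $V/p$ is much larger than $a$.

**Lemma 9.** *There is a constant $\kappa>0$ such that, if $\mu_s(B)=p=e^{-as}$ with $8K/s\le a\le1$, then $V\ge\kappa\,a^{7/8}p$.*

*Proof.* Let $F_0=\mathbf 1_B(W_s)$ and $F_r=\mathbb E[F_0\mid X_{r+1},\dots,X_s]$. Each $F_r$ is a function of $X_{r+1}+\dots+X_s$. Put $L=\lceil8K/a\rceil$, so that $L\le s$ and $L\le9K/a$.

Let $\theta=1/(2K)$ and $u=\theta/(1+\theta)$. For $0<u'\le u$, inequality (H2) gives $N_{u'}(F_r)\le N_{u'(1-1/(2s))}(F_{r-1})$. Applying this $L$ times, and using $1-(1-\frac1{2s})^L\ge\frac L{4s}$, we get
$$\mathbb E[F_L^2]\le\mathbb E[F_L^{1+\theta}]\le p^{1+\theta L/(4s)}=p\,e^{-aL/(8K)}\le\frac p2 .$$
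The differences $\Delta_r=F_{r-1}-F_r$ are orthogonal to each other and to $F_L$ for $r\le L$. Thus
$$\sum_{r=1}^L\mathbb E[\Delta_r^2]=p-\mathbb E[F_L^2]\ge\frac p2.\tag{6}$$

We bound $\Delta_r$ in two ways. Let $\mathbb E_r$ denote averaging over $X_r$ alone. Then $\Delta_r$ is the average of $F_0-\mathbb E_rF_0$ over $X_1,\dots,X_{r-1}$, so by symmetry
$$\mathbb E|\Delta_r|\le\mathbb E|F_0-\mathbb E_rF_0|=2V .$$
Next, fix $X_{r+1},\dots,X_s$ and apply Claim 12 of Appendix B to the sum of the first $r$ vectors. This gives $\mathbb E[\Delta_r^4]\le C_3r^{-5/4}\,\mathbb E[F_r]=C_3r^{-5/4}p$.

By Hölder's inequality,
$$\mathbb E[\Delta_r^2]\le(\mathbb E|\Delta_r|)^{2/3}\,\mathbb E[\Delta_r^4]^{1/3}\le(2V)^{2/3}(C_3p)^{1/3}r^{-5/12}.$$
Summing over $r$ and comparing with (6) yields $p\le C_4V^{2/3}p^{1/3}L^{7/12}$. Hence $V\ge C_4^{-3/2}pL^{-7/8}$. ∎

*Proof of Theorem 5.* Choose $c_0>0$ with $\kappa(c_0/2)^{7/8}\ge4c_0$ and $(1+K)c_0\le\frac12$. Put $s_0=\lceil16K/c_0\rceil$. Suppose that $\mu_s(B)=p=e^{-as}$ with $a\le c_0$. We claim that a batch $J$ of some constant size $m$ achieves the following with probability at least $\frac12$.

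* If $s>s_0$, then $\mu_{s-1}(B\ominus J)\ge e^{-c_0(s-1)}$.
* If $s\le s_0$, then some $s$ vectors of the batch have their sum in $B$.

For $s\le s_0$, each of many disjoint groups of $s$ samples succeeds with probability at least $e^{-c_0s_0}$, which proves the claim.

For $s>s_0$ and $a\le c_0/2$, apply Lemma 8 with $\lambda=2$. It gives measure at least $e^{-1/10-c_0(s-1)/2}\ge e^{-c_0(s-1)}$.

For $s>s_0$ and $a>c_0/2$, Lemma 9 applies. Let $Z=\mu_{s-1}(B\ominus\{i,j\})$ for two samples of the batch. By (5), $\mathbb E[Z]\ge(1+4c_0)p$. Also $Z\le g(X_i)+g(X_j)$, so (1) with $\theta=1$ gives $\|Z\|_2\le2pe^{(1+K)a/2}\le3p$. By the Cauchy–Schwarz inequality,
$$2c_0p\le\mathbb E\big[Z\,\mathbf 1\{Z\ge(1+2c_0)p\}\big]\le3p\,\Pr[Z\ge(1+2c_0)p]^{1/2}.$$
So with probability at least $4c_0^2/9$ we have $Z\ge e^{c_0}p\ge e^{-c_0(s-1)}$. A constant number of disjoint pairs raises this probability to $\frac12$, and the claim follows.

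Now assume $\mu_k(A)\ge e^{-c_0k}$. Proceed as in the proof of Theorem 3, using batches of size $m$ and finishing with the second case of the claim. At most $k$ successful batches are needed. If $n\ge4mk$, there are $\lfloor n/m\rfloor\ge4k$ batches, each successful with conditional probability at least $\frac12$. By Hoeffding's inequality, the failure probability is at most $\exp(-\lfloor n/m\rfloor/8)\le\exp(-n/(16m))$. ∎

## 6 Application to Neural Net Evolution

### 6.1 The NNE model

In the model of [11], each of $n$ genes carries a random tensor $\Theta^{(i)}\in\mathbb R^{\ell\times d\times d}$ with i.i.d. entries. A genotype $x\in\{0,1\}^n$ selects the active genes. It encodes the ReLU network whose $\ell$ weight matrices are the slices of $\Theta_x=\sum_ix_i\Theta^{(i)}$.

Our results apply when the entries are normal, as in [3], uniform on an interval, or finitely supported. The original entries of [11] are uniform on $[-1,1]$ with probability $\beta$ and zero otherwise. We cover $\beta=1$. For $\beta<1$ we cover only their finite-precision versions, with constants that depend on $\beta$ and on the precision.

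### 6.2 Universality without dependence on the network size

Fix any measurable loss and any tolerance, and let $A$ be the set of weight tensors that meet it. Let $p$ be the probability that one fixed genotype with $k$ active genes does so. By Theorem 3 and its converse, the number of genes needed for *some* such genotype to succeed is $k\exp(\lambda+O(\sqrt{\lambda\ln\lambda}))$. The architecture matters only through $p$.

Theorem 5 handles many tasks at once. As an example, we show that the model can memorise every labelling of a data set whose random features are well conditioned. For inputs $y_1,\dots,y_P$, let $\phi_j$ be the vector entering the last layer on input $y_j$.

**Theorem 10.** *There are universal constants $c,C>0$ such that the following holds. Let the entries of the gene tensors be i.i.d. standard normal, uniform on $[-1,1]$, or uniform on $\{-1,1\}$. Suppose that, for a fixed genotype with $k$ active genes, with probability at least $\frac12$ the $\phi_j$ are non-zero and the Gram matrix of the vectors $\phi_j/\|\phi_j\|_2$ has least eigenvalue at least $\sigma>0$. If*
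$$k\ge\frac{C\,P\ln(2P)}\sigma\qquad\text{and}\qquad n\ge Ck,$$
*then with probability at least $1-e^{-cn}$, for every $b\in\{-1,1\}^P$ there is a genotype whose first output has sign $b_j$ on $y_j$ for all $j$.*

*Proof.* Fix $b$ and a genotype with $k$ active genes. Condition on all layers but the last, and suppose that the eigenvalue bound holds. Let $\Psi$ be the matrix with rows $\phi_j/\|\phi_j\|_2$, and let $w$ be the first row of the last weight matrix. Put
$$T=\sqrt{2k\ln(2P)},\qquad h=T\,\Psi^\top(\Psi\Psi^\top)^{-1}b .$$
Then $\Psi h=Tb$ and $\|h\|_2^2\le T^2P/\sigma\le2k^2/C$.

For $|x|\le\frac13$, each of the three entry laws can be changed into a law with mean $x$, sub-Gaussian variance proxy $1$, and relative entropy at most $3x^2$. One can use a shifted normal, the density $(1+3xz)/2$ on $[-1,1]$, or a biased sign, respectively. Give each of the $k$ summands of $w_l$ the mean $h_l/k$ in this way, which is possible if $C\ge18$. The total relative entropy is at most $3\|h\|_2^2/k\le6k/C$.

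Under the new law, each inequality $b_j(\Psi w)_j>0$ fails with probability at most $e^{-T^2/(2k)}=1/(2P)$. So all of them hold with probability at least $\frac12$. By (8) in Appendix A, they hold under the original law with probability at least $\frac14e^{-12k/C}$.

The tensors realising $b$ therefore form a target with $p\ge\frac18e^{-12k/C}$. Since $\sigma\le1$, we have $k\ge CP\ln2$. For large $C$, Theorem 5 applies to each of the $2^P$ targets, and a union bound finishes the proof. ∎

## 7 Tightness of the analysis

The leading term $ke^\lambda$ in Theorem 3 is forced by the union bound. The following examples concern the remaining features of the results.

**The correction factor cannot be a constant.** Take standard normal samples in $\mathbb R$ and $A=[xk,\infty)$ with $x\ge2$. Then $\lambda\to x^2/2$ as $k\to\infty$. Put $z=x-1/x$. A hit forces $\sum_{i\le n}(X_i-z)_+\ge k/x$, while $\mathbb E(X_1-z)_+\le e^{-z^2/2}/(\sqrt{2\pi}z^2)$. By Markov's inequality, a hit has probability at most $\frac{2n}{kx}e^{-x^2/2}$. Hence $\Omega(k\sqrt\lambda\,e^\lambda)$ samples are necessary. We do not know where the best correction lies between $\sqrt\lambda$ and $\exp(O(\sqrt{\lambda\ln\lambda}))$.

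**The theorem fails for general dependent coordinates.** Let $X_i$ be a uniformly random standard basis vector of $\mathbb R^k$, and let $A=\{(1,\dots,1)\}$. Then $p=k!/k^k\ge e^{-k}$, so $\lambda=2$. However, a hit requires every basis vector to appear, which takes $(1-o(1))k\ln k$ samples.

**The constants must depend on $\alpha$.** Let $X_i$ equal $1$ with probability $e^{-k}$ and $0$ otherwise, and let $A=[1,\infty)$. Again $\lambda=2$, but a hit has probability at most $ne^{-k}$.

**The failure probability in Theorem 5 has the right order.** Random signs miss $A=[0,\infty)$ whenever all of them are negative, which happens with probability $2^{-n}$.

## A Tools

### A.1 Standard inequalities

Besides the inequalities of Pinsker and Hoeffding, we use the following facts. See [6] for background.

**Efron–Stein.** If $Z$ is a bounded function of independent variables, and $Z_j$ is bounded and does not depend on the $j$-th of them, then $\mathrm{Var}[Z]\le\sum_j\mathbb E[(Z-Z_j)^2]$.

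**Paley–Zygmund.** If $Z\ge0$ and $\delta\in(0,1)$, then $\Pr[Z\ge(1-\delta)\mathbb EZ]\ge\delta^2\,\mathbb E[Z]^2/\mathbb E[Z^2]$.

**Nelson [17].** If $G,G'$ are jointly normal standard variables with squared correlation $\rho$, then $\|\mathbb E[f(G)\mid G']\|_{1+\theta}\le\|f(G)\|_{1+\rho\theta}$ for all $\theta>0$.

**Han.** Let $\pi$ be a law with full support on a finite set $\Omega$. Given a permutation-invariant law on $\Omega^s$, let $D_j$ be the relative entropy of its marginal on $j$ coordinates with respect to $\pi^{\otimes j}$. The increments $D_j-D_{j-1}$ are conditional relative entropies, and they are non-decreasing by convexity. Hence
$$D_1\le D_s/s\le D_s-D_{s-1}.\tag{7}$$

**Change of measure.** For probability measures $P,Q$ and an event $E$,
$$Q(E)\ln\frac1{P(E)}\le D(Q\,\|\,P)+\ln2.\tag{8}$$

### A.2 Claims

**Claim 11.** *There is $K=K(\alpha)\ge1$ such that the following holds. Let $\pi$ be a law on a finite set, all of whose points have mass at least $\alpha$. Let $w\ge0$ satisfy $\mathbb E_\pi w=1$, and put $D=\mathbb E_\pi[w\ln w]$. Then*

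*(a) $\ln\mathbb E_\pi[w^{1+\theta}]\le\theta(1+K\theta)D$ for all $\theta>0$;*

*(b) $\mathbb E_\pi[w^{1/(1+\theta)}]^{1+\theta}\le1-\theta(1-K\theta)D$ for $0<\theta\le1/K$.*

*Proof.* We have $w\le1/\alpha$, and so $D\le\ln(1/\alpha)$. There is a constant $K_0$ with
$$y^b\ln^2y\le K_0\,(y\ln y-y+1)\qquad\text{for }0\le y\le1/\alpha,\quad\tfrac12\le b\le2 .$$
Indeed, the ratio of $y^b\ln^2y$ to $y\ln y-y+1$ extends continuously to this compact set, with value $0$ at $y=0$ and $2$ at $y=1$.

The function $x\mapsto\mathbb E_\pi[w^{1+x}]$ therefore has second derivative at most $K_0D$ on $[-\frac12,1]$. At $0$ it has value $1$ and derivative $D$, so
$$\mathbb E_\pi[w^{1+x}]\le1+xD+\tfrac12K_0x^2D\qquad(-\tfrac12\le x\le1).\tag{9}$$
Put $K=K_0+\alpha^{-2}$.

For $\theta\le1$, part (a) follows from (9). For $\theta>1$, Pinsker's inequality gives $|w-1|\le\alpha^{-1}\sqrt{D/2}$ pointwise. Since $w\le e^{w-1}$, Hoeffding's lemma gives
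$$\ln\mathbb E_\pi[w^{1+\theta}]\le\frac{(1+\theta)^2D}{4\alpha^2}\le K\theta^2D .$$

For (b), use (9) with $x=-\theta/(1+\theta)$. The left side of (b) is then at most $e^{-y}$, where $y=\theta(1-K_0\theta/2)D$ lies in $[0,\theta D]$. Finally,
$$e^{-y}\le1-y+\tfrac12y^2\le1-\theta D+\tfrac12\big(K_0+\ln\tfrac1\alpha\big)\theta^2D\le1-\theta(1-K\theta)D.\qquad∎$$

## B Proofs omitted

### B.1 Proof of Lemma 6

Take $K$ from Claim 11. Write $q=1+\theta$ and $r=1/(1-v)$, so that $1\le r\le q$. When $v=u$ the assertion is Jensen's inequality, so in (H1) we may assume $v=u(1+K\theta)/s$. The cases $s=1$ and $F=0$ are immediate. We first treat a single component of the decomposition, and then combine components.

**A finitely supported component.** Let $X_1$ have law $\pi$ as in Claim 11. Then $F$ is a symmetric function of $X_1,\dots,X_s$.

For (H1), normalise so that $\mathbb EF=1$, and define $D_j$ as in (7) for the law with density $F$. By Claim 11(a) and (7),
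$$\ln\|\mathbb E[F\mid X_1]\|_q\le u(1+K\theta)D_1\le vD_s .$$
Jensen's inequality under that law gives $\mathbb E[F^r]\ge e^{(r-1)D_s}$, that is, $\ln\|F\|_r\ge vD_s$. This proves (H1).

For (H2), normalise so that $\mathbb E[F^q]=1$, and define $D_j$ for the law with density $F^q$. Let $U=\mathbb E[F^q\mid X_2,\dots,X_s]$. Where $U>0$, apply Claim 11(b) to $w=F^q/U$, viewed as a function of $X_1$. This gives
$$\mathbb E[F\mid X_2,\dots,X_s]^q\le U\big(1-\theta(1-K\theta)\,\mathbb E_\pi[w\ln w]\big).$$
The mean of $U\,\mathbb E_\pi[w\ln w]$ is $D_s-D_{s-1}$, which is at least $D_s/s$ by (7). Hence
$$\|\mathbb E[F\mid X_2,\dots,X_s]\|_q\le\exp\big(-u(1-K\theta)D_s/s\big)=e^{(v-u)D_s}.$$
Jensen's inequality under the law with density $F^q$ gives $\mathbb E[F^r]\ge e^{(r/q-1)D_s}$. Since $1/q-1/r=v-u$, this says that $\|F\|_r\ge e^{(v-u)D_s}$, which proves (H2).

**A Gaussian component.** A Gaussian vector is a constant plus finitely many independent terms, each a fixed vector times a standard normal variable. It suffices to treat one such term. Nelson's inequality gives the bound with $v'=\rho\theta/(1+\rho\theta)$ in place of $v$, where $\rho=1/s$ in (H1) and $\rho=1-1/s$ in (H2). In the first case $v'/u\le(1+\theta)/s$. In the second,
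$$1-\frac{v'}u=\frac{1-\rho}{1+\rho\theta}\ge\frac{1-\theta}s .$$
So $v'\le v$ in both cases.

**Combining components.** Write $X_i=\sum_j\xi_{ij}$, and let $Z_j=\sum_{i\le s}\xi_{ij}$. The $Z_j$ are independent and $F$ is a function of them. The conditional expectations in the lemma are unchanged if we condition on all components of the relevant $X_i$. Each is thus a tensor product of positive operators $T_j$, where $T_j$ acts on functions of $Z_j$. We have shown that every $T_j$ is a contraction from $L^r$ to $L^q$.

For two factors, Minkowski's integral inequality, valid because $r\le q$, gives
$$\|T_1T_2F\|_q\le\big\|\,\|T_2F\|_{L^r_1}\big\|_{L^q_2}\le\big\|\,\|T_2F\|_{L^q_2}\big\|_{L^r_1}\le\|F\|_r ,$$
where the subscripts indicate the factor being integrated. Induction covers finitely many factors. For an infinite series, apply the finite case to $\mathbb E[F\mid Z_1,\dots,Z_m]$. This bounded martingale converges to $F$ in $L^q$ and $L^r$, so the inequality passes to the limit. ∎

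### B.2 The fourth moment bound used in Lemma 9

**Claim 12.** *There is a constant $C_3$ such that, for every $r\ge1$ and every set $B$, the quantities $m=\mu_r(B)$ and $g=\Pr[W_r\in B\mid X_1]$ satisfy $\mathbb E[(g-m)^4]\le C_3\,m\,r^{-5/4}$.*

*Proof.* We always have $\mathbb E[(g-m)^4]\le\mathbb E|g-m|\le2m$, so we may assume $r\ge3(1+3K)$. Then (H1) with $\theta=3$ has $v\le\frac13$. It gives $\|g\|_4\le m^{2/3}$, and hence
$$\|g-m\|_4\le2m^{2/3}.\tag{10}$$

Next apply (H1) with $\theta=\sqrt r$ to $F=1+\mathbf 1_B(W_r)$. Here $N_v(F)\le\mathbb E[F]^{1-v}\,2^v\le(1+m)2^v$, and $(1+\theta)v\le1+K$. Therefore
$$\mathbb E\Big[\Big(\frac{1+g}{1+m}\Big)^{1+\theta}\Big]\le2^{1+K}.$$
For $x\in[0,1]$, Markov's inequality gives
$$\Pr[g-m>x]\le2^{1+K}(1+x/2)^{-\sqrt r}\le2^{1+K}e^{-x\sqrt r/4}.$$
Replacing $B$ by its complement gives the same bound for $m-g$. Integrating the tails yields $\|g-m\|_4=O(r^{-1/2})$. Raise this bound to the power $5/2$, raise (10) to the power $3/2$, and multiply. ∎

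## C Further consequences

We first return to the classical targets, including the exact discrete problem.

**Corollary 13.** *There are universal constants $c,C>0$ such that each of the following holds with probability at least $1-e^{-cn}$.*

*(a) If the $X_i$ are standard normal or uniform on $[-1,1]^d$, $\varepsilon\in(0,1)$ and $n\ge Cd\ln(2d/\varepsilon)$, then every $z\in[-1,1]^d$ is within $2\varepsilon$ of a subset sum in the maximum norm.*

*(b) If the $X_i$ are uniform on $\{-1,0,1\}^d$ and $n\ge Cd\ln(2d)$, then every $z\in\mathbb Z^d$ with $\|z\|_\infty\le\sqrt n$ equals a subset sum.*

*Proof.* Let $c',C'$ be the constants of Theorem 5 for $\alpha=\frac13$, and put $k=\lfloor n/C'\rfloor$.

In (a), cover $[-1,1]^d$ by $\lceil1/\varepsilon\rceil^d$ cubes of radius $\varepsilon$ contained in $[-2,2]^d$. For large $k$, the local limit theorem shows that each coordinate of $W_k$ has density at least $\gamma/\sqrt k$ on $[-2,2]$, for a constant $\gamma>0$. So each cube has $p\ge(\gamma\varepsilon/\sqrt k)^d$.

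In (b), there are at most $(2\sqrt n+1)^d$ targets. By the lattice local limit theorem, each has $p\ge(\gamma/\sqrt k)^d$ for a constant $\gamma>0$.

In both cases, a large enough $C$ ensures that $p\ge e^{-c'k}$ and that there are at most $e^{c'n/2}$ targets. Theorem 5 and a union bound conclude. ∎

The main theorem also controls the number of solutions.

**Corollary 14.** *Under the hypotheses of Theorem 3, including $n\ge kR$, let $Z$ be the number of subsets of size $k$ with sum in $A$. With probability at least $1-2\exp(-k^{4/5})$,*
$$Z\ge\mathbb E[Z]\cdot\exp\big(-C'k\sqrt{\lambda\ln\lambda}\big),$$
*where $C'$ depends only on $\alpha$.*

*Proof.* Let $n_0=\lceil kR\rceil$. By Theorem 3 and Markov's inequality, with the stated probability at least half of the subsets of $[n]$ of size $n_0$ contain a solution. Each solution lies in a fraction $\binom{n_0}k/\binom nk$ of them. Hence
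$$Z\ge\frac12\binom nk\Big/\binom{n_0}k\ge\frac12\binom nk(2eR)^{-k}.$$
It remains to note that $\mathbb E[Z]=\binom nkp$ and $e^{-\lambda k}\ge pe^{-2k}$. ∎
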